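# A Note on Proper Quasimonotonicity and Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi and Pini proved that a bifunction which is lower semicontinuous and quasiconvex in its second variable, and suitably normalized on the diagonal, is properly quasimonotone exactly when its dual equilibrium problem is solvable on every compact convex subset. We determine how far this theorem extends to nonpositive curvature. It holds in a Hadamard space if and only if geodesic cones over segments are convex. It holds on a finite-dimensional Hadamard manifold if and only if the dimension is at most two or the curvature is constant. On every other such manifold, no substitute for the convex hull restores the theorem, and some smooth strongly monotone vector field is not properly quasimonotone. For bifunctions that are also 1-Lipschitz in the second variable, on a ball of small radius $r$ in such a manifold, the largest violation lies between $\omega r^3/28$ and $\omega r^3/2+O(r^4)$, where $\omega$ is the oscillation of the sectional curvature at the centre.

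**Key words:** Dual equilibrium problem, Proper quasimonotonicity, Hadamard manifold, Monotone vector field, KKM property

## Introduction

Let $(X,d)$ be a Hadamard space, that is, a complete CAT(0) space [2]. The main examples for us are Hadamard manifolds: smooth, finite-dimensional, complete, simply connected Riemannian manifolds of nonpositive curvature. Convexity refers to the geodesic segments $[a,b]$ unless stated otherwise. We write $\operatorname{co}(A)$ for the convex hull of $A$, $\overline{\operatorname{co}}(A)$ for its closure, and $B(p,r)$ for a closed ball.

Given a nonempty closed convex set $K\subseteq X$, a function $F:K\times K\to\mathbf R$ and a subset $C\subseteq K$, the dual equilibrium problem on $C$ is to find $\overline y\in C$ with

$$F(x,\overline y)\leqslant 0\qquad\forall x\in C.\tag{DEP}$$

Call $F$ *hereditarily solvable* (*hs*) if DEP has a solution on every nonempty compact convex subset of $K$. Call $F$ *admissible* if $F(x,x)\leqslant0$ and $F(x,\cdot)$ is lower semicontinuous and quasiconvex, for each $x$.

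In a linear space, once the supremum on the diagonal has been subtracted from $F$, the main theorem of Bianchi and Pini [1, Theorem 2.1] says that an admissible bifunction is hs if and only if it is properly quasimonotone. John [6] proved the corresponding statement for Minty variational inequalities.

The sufficiency of proper quasimonotonicity rests on the KKM lemma, which is available in nonpositive curvature. Existence theorems of this kind appear in [4] for Hadamard manifolds and in [7] for Hadamard spaces. To our knowledge, the range of validity of the converse has not been determined.

Several results indicate that curvature may interfere. Kristály, Li, López-Acedo and Nicolae [8] showed that certain convexity identities used in this literature force a Hadamard manifold to be flat. Lytchak and Petrunin [10] showed that convex hulls behave very irregularly in generic manifolds of dimension at least three. Cartan's axiom of planes [3] characterizes constant curvature, in those dimensions, by the abundance of totally geodesic surfaces.

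Section 1 compares proper quasimonotonicity with monotonicity. On every Hadamard manifold of dimension at least three and nonconstant curvature, we construct a smooth strongly monotone vector field that is not properly quasimonotone.

Section 2 identifies the Hadamard spaces (Theorem 2.1) and Hadamard manifolds (Theorem 2.3) in which the theorem of [1] holds. It determines the leading term of the local failure up to a factor 14, independently of the dimension (Theorem 2.2). It also shows that, on the manifolds where the theorem fails, hereditary solvability cannot be recognized by testing the functions $F(\cdot,y)$ one at a time (Proposition 2.1).

Standard facts of metric and Riemannian geometry are taken from [2, 9]. In particular, the distance from a closed convex subset of $X$ is a convex function and is attained.

## 1. Proper Quasimonotonicity and Monotone Vector Fields

The following notion comes from [1, 5]; its geodesic form is used in [7].

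DEFINITION 1.1. The bifunction $F$ is *properly quasimonotone* (*pqm*) if

$$\min_{x\in A}F(x,y)\leqslant0\tag{1.1}$$

whenever $A\subseteq K$ is finite and $y\in\operatorname{co}(A)$.

A vector field $V$ on a Hadamard manifold $M$ defines the bifunction $F_V(x,y)=\langle V(x),\exp_x^{-1}y\rangle$, whose DEP is the Minty variational inequality. The field is pqm if $F_V$ is. It is *strongly monotone* if $F_V(x,y)+F_V(y,x)\leqslant-\mu\,d(x,y)^2$ for some $\mu>0$ and all $x,y$. For a smooth field this follows from $\langle\nabla_vV,v\rangle\geqslant\mu|v|^2$ by integration along geodesics.

We need a description of short geodesics. Let $\dim M\geqslant2$ and fix $p\in M$. The sectional curvatures at $p$ fill an interval; denote its length by $\omega=\omega(p)$ and its midpoint by $\kappa$. Let $R$ be the curvature tensor at $p$, with the convention that $\langle R(u,v)v,u\rangle$ is the sectional curvature for orthonormal $u,v$. Put

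$$W(u,v)w=R(u,v)w-\kappa\big(\langle v,w\rangle u-\langle u,w\rangle v\big).$$

The operator $W(\cdot,v)v$ is symmetric and has norm at most $\omega|v|^2/2$.

For small $r>0$, identify $B(p,r)$ with the closed unit ball $B$ of $T_pM$ through the chart

$$\exp_p\xi\longmapsto\frac{(1+\kappa|\xi|^2/3)\,\xi}{(1+\kappa r^2/3)\,r}.$$

This imitates the Beltrami–Klein model to third order. Sums, norms and scalar products of points of $B$ are Euclidean, whereas convexity still refers to $M$. All $O$-terms are uniform on $B$, with constants depending only on $M$ and $p$.

LEMMA 1.1. *For small $r$ the following hold.*

*i) The diameters of $B$ are geodesic segments, and $\exp_p^{-1}u$ is a positive multiple of $u$. Riemannian lengths and distances equal the Euclidean ones multiplied by $r(1+O(r^2))$.*

*ii) Every segment $[a,b]\subseteq B$ has a parametrization $\sigma_{ab}:[0,1]\to B$ such that*

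$$\sigma_{ab}(t)=(1-t)a+tb+\frac{r^2}{3}\,t(1-t)\,W(a,b)(b-a)+O(r^3).\tag{1.2}$$

*iii) There is a nonnegative number $k=\omega r^2/3+O(r^3)$ such that all segments in $B$ have Euclidean curvature at most $k$, and the function*

$$f_{e,z}(u)=\langle e,u-z\rangle+\frac{k|e|}{2}\,|u-z|^2$$

*is quasiconvex on $B$ for all $e\in T_pM$ and $z\in B$.*

*Proof.* In normal coordinates the metric is

$$g_\xi(v,v)=|v|^2-\tfrac13\langle R(\xi,v)v,\xi\rangle+O(|\xi|^3|v|^2).$$

Our chart is a radial modification of these coordinates, and $B$ is convex in both geometries. This gives i).

The same expansion gives the geodesic equation

$$\xi''=-\tfrac23R(\xi,\xi')\xi'+O(|\xi|^2|\xi'|^2).$$

For $\eta=(1+\kappa|\xi|^2/3)\xi$ we obtain

$$\begin{aligned}\eta''&=\xi''+\tfrac{\kappa}{3}\big(2|\xi'|^2\xi+4\langle\xi,\xi'\rangle\xi'\big)+O(|\xi|^2|\xi'|^2)\\&=2\kappa\langle\eta,\eta'\rangle\eta'-\tfrac23W(\eta,\eta')\eta'+O(|\eta|^2|\eta'|^2).\end{aligned}$$

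The first term in the last line is a multiple of $\eta'$, so a change of parameter removes it. After rescaling, each nontrivial segment has a regular parametrization $\sigma$ on $[0,1]$ with

$$\sigma''=-\tfrac23r^2\,W(\sigma,\sigma')\sigma'+O(r^3)|\sigma'|^2.\tag{1.3}$$

In particular $|\sigma''|\leqslant k_0|\sigma'|^2$, where $k_0=\omega r^2/3+O(r^3)$.

It follows that $\log|\sigma'|$ varies by at most $k_0$ times the Euclidean length, so $\sigma'$ is bounded. Hence $\sigma$ differs from $(1-t)a+tb$ by $O(r^2)$ in the $C^1$ norm. Substitution in (1.3) yields $\sigma''=-\frac23r^2W(a,b)(b-a)+O(r^3)$, and two integrations prove ii).

Finally, let $k=k_0/(1-2k_0)$. The curvature of $\sigma$ is at most $k_0\leqslant k$, and

$$(f_{e,z}\circ\sigma)''\geqslant|e|\big(k-(1+2k)k_0\big)|\sigma'|^2=0.$$

This proves iii). ∎

LEMMA 1.2. *If $\omega>0$, there are orthonormal $e_1,e_2,e_3\in T_pM$ with*

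$$\rho:=\langle W(e_1,e_2)e_2,e_3\rangle\geqslant\omega/4.$$

*Proof.* Take planes of least and greatest curvature, and a third plane meeting both nontrivially. Among the three there are two that share a unit vector $e_2$ and whose curvatures differ by at least $\omega/2$. Thus $W(\cdot,e_2)e_2$ has orthonormal eigenvectors $v_+,v_-$ in $e_2^\perp$ whose eigenvalues satisfy $\lambda_+-\lambda_-\geqslant\omega/2$. For $e_1=(v_++v_-)/\sqrt2$ and $e_3=(v_+-v_-)/\sqrt2$ we get $\rho=(\lambda_+-\lambda_-)/2$. ∎

By Schur's lemma, a point with $\omega(p)>0$ exists exactly when $\dim M\geqslant3$ and the curvature is not constant. In that case the familiar implication from monotonicity to proper quasimonotonicity fails.

PROPOSITION 1.1. *If $\omega(p)>0$, there are a smooth strongly monotone vector field $V$ on $M$ and points $x_1,x_2,x_3$ such that $p\in\operatorname{co}\{x_1,x_2,x_3\}$ and $F_V(x_i,p)>0$ for $i=1,2,3$.*

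*Proof.* With the vectors of Lemma 1.2 and $s=\rho r^2/48$, put

$$x_1=\tfrac12(e_1-e_2)-se_3,\qquad x_2=\tfrac12(e_1+e_2)-se_3,\qquad m=\sigma_{x_1x_2}(1/2).$$

By (1.2),

$$m=\tfrac12e_1-se_3+\frac{r^2}{24}W(e_1,e_2)e_2+O(r^3),$$

so $\langle e_3,m\rangle=s+O(r^3)$. Let $x_3=-m$. Then $p\in[m,x_3]\subseteq\operatorname{co}\{x_1,x_2,x_3\}$, while

$$\langle e_3,x_i\rangle=-s+O(r^3),\qquad i=1,2,3.\tag{1.4}$$

We next construct a field that is almost Killing near $p$. Take Fermi coordinates $(t,\zeta)$ along the geodesic through $p$ with direction $e_3$. The coefficients $g_{ij}-\delta_{ij}$ and their first derivatives vanish on $\zeta=0$. Therefore

$$2\langle\nabla_v\partial_t,v\rangle=\sum_{i,j}(\partial_tg_{ij})v^iv^j=O(|\zeta|^2|v|^2).$$

Multiply $\partial_t$ by a compactly supported cutoff equal to 1 near $p$. This gives a smooth field $U$ on $M$ and a constant $C$, both independent of $r$, such that

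$$U(p)=e_3,\qquad|\langle\nabla_vU,v\rangle|\leqslant C\,d(p,x)^2|v|^2\quad\forall x\in M,\ v\in T_xM.$$

Let $Z$ be the gradient of $d(p,\cdot)^2/2$. Nonpositive curvature gives $\langle\nabla_vZ,v\rangle\geqslant|v|^2$. Define

$$V=U+\big(C\,d(p,\cdot)^2+r^2\big)Z.$$

This field is strongly monotone, since

$$\langle\nabla_vV,v\rangle=\langle\nabla_vU,v\rangle+2C\langle Z,v\rangle^2+\big(C\,d(p,x)^2+r^2\big)\langle\nabla_vZ,v\rangle\geqslant r^2|v|^2.$$

Let $\gamma:[0,\ell]\to M$ be the unit speed geodesic from $p$ to $x_i$, so that $0<\ell\leqslant r$. Integrate $\langle\nabla_{\gamma'}U,\gamma'\rangle$ along $\gamma$ and use (1.4) together with $|x_i|\leqslant1$. For small $r$ we find

$$\langle V(x_i),\gamma'(\ell)\rangle\leqslant\frac{\langle e_3,x_i\rangle}{|x_i|}+\frac{C\ell^3}{3}+(C\ell^2+r^2)\ell\leqslant-\frac{\rho r^2}{48}+O(r^3)<0.$$

Since $\exp_{x_i}^{-1}p=-\ell\gamma'(\ell)$, we conclude that $F_V(x_i,p)>0$. ∎

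REMARK 1.1. An admissible pseudomonotone bifunction that vanishes on the diagonal is pqm in every Hadamard space, as in [1, Proposition 1.1]. Indeed, if (1.1) failed, $F(y,\cdot)$ would be negative on $A$, hence at $y$. So the above $F_V$ is not admissible, and the theorem of [1] requires different examples.

## 2. Solvability of dual equilibrium problems

We return to an arbitrary Hadamard space $X$.

DEFINITION 2.1. A finite family $(x_i,G_i)_{i\in I}$ of points and closed convex sets is *coherent* if

$$\overline{\operatorname{co}}\{x_j:j\in J\}\cap\bigcap_{j\in J}G_j\neq\emptyset\qquad\text{for every nonempty }J\subseteq I.$$

This is condition ii) of [1, Theorem 2.1], written for sets. Coherent families produce regular hs bifunctions.

LEMMA 2.1. *Let $(x_i,G_i)_{i\in I}$ be a finite family with $G_i$ closed and convex and $x_i\in G_i$. For $\varepsilon>0$ and weights $\lambda_i\geqslant0$, the function*

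$$F(x,y)=\max_{i\in I}\ \lambda_i\Big(1-\frac{d(x,x_i)}{\varepsilon}\Big)^+\big(d(y,G_i)-\varepsilon\big)^+\tag{2.1}$$

*is continuous, convex in $y$, and zero on the diagonal. If the family is coherent, DEP is solvable on every nonempty closed convex set.*

*Proof.* Only the last assertion needs an argument. Given such a set $C$, let $J=\{i:d(x_i,C)<\varepsilon\}$. For $x\in C$, the terms of (2.1) with $i\notin J$ vanish, so we may assume $J\neq\emptyset$.

Take $z$ in the intersection of Definition 2.1. By convexity of $d(\cdot,C)$, there is $\overline y\in C$ with $d(\overline y,z)<\varepsilon$. At this point the terms with $i\in J$ vanish as well. ∎

DEFINITION 2.2. The *defect* $D(p,r)$ is the supremum of $\min_{x\in A}F(x,y)$ over all admissible hs bifunctions on $B(p,r)$ that are 1-Lipschitz in the second variable, all finite $A\subseteq B(p,r)$, and all $y\in\operatorname{co}(A)$.

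Clearly $0\leqslant D(p,r)\leqslant2r$. Apply Lemma 2.1 with unit weights and let $\varepsilon\to0$. For every coherent family with points in $B(p,r)$, this gives

$$\min_i d(y,G_i)\leqslant D(p,r)\qquad\forall y\in\overline{\operatorname{co}}\{x_i:i\in I\}.\tag{2.2}$$

Write $x*S=\bigcup_{w\in S}[x,w]$. We say that $X$ has the *cone property* if $x*[a,b]$ is convex for all $x,a,b$. In abstract convexity this is known as the Peano property. The identities for hulls in the next proof belong to that theory (see [12]), and its last step is the induction of [1].

LEMMA 2.2. *If $X$ has the cone property, hulls of finite sets are compact, and every coherent family satisfies $\operatorname{co}\{x_i:i\in I\}\subseteq\bigcup_iG_i$.*

*Proof.* If $C$ is convex, any two points of $x*C$ lie in some $x*[a,b]\subseteq x*C$, so $x*C$ is convex. Thus $\operatorname{co}(S\cup\{x\})=x*\operatorname{co}(S)$ for nonempty $S$, and compactness follows by induction. Since $*$ distributes over unions, for finite $T$ we also have

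$$\operatorname{co}(S)=\bigcup_j\operatorname{co}(S_j)\quad\Longrightarrow\quad\operatorname{co}(S\cup T)=\bigcup_j\operatorname{co}(S_j\cup T).\tag{2.3}$$

Now let $S=\{x_1,\dots,x_m\}$ with $m\geqslant2$, and put $S_j=\{x_i:i\neq j\}$. We claim that for every $z\in\operatorname{co}(S)$,

$$\operatorname{co}(S)=\bigcup_{j=1}^m\operatorname{co}(S_j\cup\{z\}).\tag{2.4}$$

This is clear for $m=2$. For $m>2$, choose $w\in\operatorname{co}(S_m)$ with $z\in[x_m,w]$. By induction and (2.3), $\operatorname{co}(S)$ is the union of the sets $\operatorname{co}(S_j\cup\{w\})$ with $j<m$. Splitting $[x_m,w]$ at $z$ and using (2.3) again gives

$$\operatorname{co}(S_j\cup\{w\})\subseteq\operatorname{co}(S_j\cup\{z\})\cup\operatorname{co}(S_m\cup\{z\}),$$

which proves (2.4).

We prove the covering assertion by induction on $m$, the case $m=1$ being immediate. Coherence provides $z\in\operatorname{co}(S)\cap\bigcap_iG_i$. By (2.4), any $y\in\operatorname{co}(S)$ lies on a segment $[z,w]$ with $w\in\operatorname{co}(S_j)$ for some $j$. By induction $w$ belongs to some $G_i$, and then so does $y$. ∎

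THEOREM 2.1. *For a Hadamard space $X$ the following conditions are equivalent:*

*i) $X$ has the cone property;*

*ii) on every nonempty closed convex $K\subseteq X$, an admissible bifunction is hs if and only if it is pqm;*

*iii) $D(p,r)=0$ for all $p$ and $r$.*

*Proof.* i) ⟹ ii): put $G(x)=\{y\in K:F(x,y)\leqslant0\}$. If $F$ is hs, compactness of finite hulls shows that $(x,G(x))_{x\in A}$ is coherent for every finite $A\subseteq K$. Lemma 2.2 then gives (1.1).

The converse is the usual KKM argument. Given finitely many points of a compact convex $C\subseteq K$, iterated geodesic cones define a continuous map from a simplex to $C$ that sends each face into the hull of the corresponding points. If $F$ is pqm, the classical KKM lemma applies to the preimages of the sets $G(x)$. Hence the compact sets $G(x)\cap C$, $x\in C$, have the finite intersection property, and a common point solves DEP.

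ii) ⟹ iii): this follows from Definition 2.2.

iii) ⟹ i): let $x,a,b\in B(p,r)$ and let $m$ be the midpoint of $[a,b]$. Consider the family

$$\big(a,\overline{\operatorname{co}}\{x,a,m\}\big),\qquad\big(b,\overline{\operatorname{co}}\{x,m,b\}\big),\qquad\big(x,\{x\}\big).$$

It is coherent: each point belongs to its own set, $m$ serves for the first two members together, and $x$ serves for every subfamily containing the third. By (2.2), each $y\in\overline{\operatorname{co}}\{x,a,b\}$ is within $D(p,r)$ of one of the first two sets.

Pass to the nearest point of that set and repeat. After $j$ steps, $y$ is within $jD(p,r)$ of $\overline{\operatorname{co}}\{x,a',b'\}$, where $[a',b']\subseteq[a,b]$ has length at most $2^{1-j}r$. By convexity of the distance from $[x,a']$, this hull lies within $2^{1-j}r$ of $[x,a']$. Thus, in every Hadamard space,

$$d\big(y,\,x*[a,b]\big)\leqslant jD(p,r)+2^{1-j}r\qquad\forall j\geqslant1.\tag{2.5}$$

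Under iii), the compact set $x*[a,b]$ therefore equals $\overline{\operatorname{co}}\{x,a,b\}$, and so it is convex. ∎

On manifolds the cone property is a form of Cartan's axiom of planes. We shall instead obtain the classification from quantitative statements, all based on one triangle.

Assume $\omega=\omega(p)>0$ and keep the notation of Section 1. Let $\pi$ be the orthogonal projection onto the plane spanned by $e_1,e_2$. In this plane take unit vectors $x_1,x_2,x_3$ with sum zero, in counterclockwise order, with $x_3=e_2$. Indices are read modulo 3. For $z\in\operatorname{co}\{x_1,x_2,x_3\}$ set

$$G_i(z)=\overline{\operatorname{co}}\{z,x_i,x_{i+1}\}.$$

The family $(x_i,G_i(z))$ is coherent: use $x_i$ for $\{i\}$, $x_{i+1}$ for $\{i,i+1\}$, and $z$ for all three indices. Put

$$\beta=\sqrt3\,\rho/12\geqslant\sqrt3\,\omega/48>\omega/28.$$

LEMMA 2.3. *For small $r$ there are $c_1,c_2\in\operatorname{co}\{x_1,x_2,x_3\}$ such that*

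$$|c_1|+|c_2|=O(r^2),\qquad\langle e_3,c_1-c_2\rangle=\beta r^2+O(r^3).\tag{2.6}$$

*Moreover, there is $L>0$, independent of $r$, such that for $z\in\{c_1,c_2\}$, $y\in B$ and $i=1,2,3$,*

$$d(y,G_i(z))\geqslant r\big(1-O(r^2)\big)\Big(|\langle e_3,y-z\rangle|-Lr^2|\pi(y-z)|\Big).\tag{2.7}$$

*Proof.* We take points on the medians. Let $m_i=\sigma_{x_{i+1}x_{i+2}}(1/2)$ and $c_i=\sigma_{x_im_i}(2/3)$. Since $W(x_{i+1},x_{i+2})=\frac{\sqrt3}{2}W(e_1,e_2)$, formula (1.2) gives

$$m_i=-\frac{x_i}{2}+\frac{\sqrt3\,r^2}{24}W(e_1,e_2)(x_{i+2}-x_{i+1})+O(r^3).$$

In particular $W(x_i,m_i)=O(r^2)$. A second use of (1.2) gives

$$c_i=\frac{\sqrt3\,r^2}{36}W(e_1,e_2)(x_{i+2}-x_{i+1})+O(r^3).$$

As $(x_3-x_2)-(x_1-x_3)=3e_2$, we obtain (2.6).

Choose $L$ so that $|c_j|+4k\leqslant Lr^2/4$ for $j=1,2$ and all small $r$. Given $y,z,i$, let $e=\pm e_3+Lr^2x_{i+2}$, with the sign for which $\langle\pm e_3,y-z\rangle\geqslant0$. For small $r$ we have $|e|\leqslant2$ and $|z|\leqslant1/4$. Then $f_{e,z}(z)=0$ and, for $j=i,i+1$,

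$$f_{e,z}(x_j)\leqslant|z|+Lr^2\big(-\tfrac12+|z|\big)+4k\leqslant0.$$

By Lemma 1.1 iii), $f_{e,z}\leqslant0$ on $G_i(z)$. On the other hand,

$$f_{e,z}(y)\geqslant|\langle e_3,y-z\rangle|-Lr^2|\pi(y-z)|.$$

The Euclidean Lipschitz constant of $f_{e,z}$ on $B$ is at most $|e|(1+2k)=1+O(r^2)$. Together with Lemma 1.1 i), this proves (2.7). ∎

THEOREM 2.2. *Let $p$ be a point of a Hadamard manifold of dimension at least two. For all sufficiently small $r$,*

$$\frac{\omega(p)}{28}\,r^3\leqslant D(p,r)\leqslant\frac{\omega(p)}{2}\,r^3+O(r^4).$$

*Proof.* For the lower bound we may assume $\omega>0$. By (2.6) and (2.7), $d(c_1,G_i(c_2))\geqslant\beta r^3-O(r^4)$ for every $i$. Now apply (2.2) and recall that $\beta>\omega/28$.

For the upper bound, write $\operatorname{conv}$ for the Euclidean convex hull in the chart. We first compare the two kinds of hull, measuring distances in the Euclidean norm.

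(a) *If $S\subseteq B$ is finite, every $u\in\overline{\operatorname{co}}(S)$ is within $k/2$ of $\operatorname{conv}(S)$.*

Indeed, for every unit vector $e$,

$$\langle e,u\rangle\leqslant f_{e,0}(u)\leqslant\max_{x\in S}f_{e,0}(x)\leqslant\max_{x\in S}\langle e,x\rangle+k/2.$$

(b) *If $G\subseteq B$ is compact and convex, every $q\in\operatorname{conv}(G)$ is within $k/2+O(r^4)$ of $G$.*

Suppose $q\notin G$, and write $q=\sum_jt_ju_j$ as a convex combination of points of $G$. Let $w\in G$ be nearest to $q$, and put $e=(q-w)/|q-w|$. Since $[w,u_j]\subseteq G$, its initial tangent has nonpositive scalar product with $e$. Its curvature is at most $k$ and its length is $(1+O(r^2))|u_j-w|$. Hence

$$\langle e,u_j-w\rangle\leqslant\tfrac k2\big(1+O(r^2)\big)|u_j-w|^2.$$

Averaging, and using $\sum_jt_j|u_j-q|^2\leqslant1$, we get

$$|q-w|\leqslant\tfrac k2\big(1+O(r^2)\big)\big(1+|q-w|^2\big).$$

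Since $|q-w|\leqslant2$, this first gives $|q-w|=O(r^2)$ and then (b).

Now take $F,A,y$ as in Definition 2.2, and put $G(x)=\{u\in B:F(x,u)\leqslant0\}$. Let $H(x)$ be the closed Euclidean $k/2$-neighbourhood of $\operatorname{conv}(G(x))$. For nonempty $S\subseteq A$, a solution of DEP on $\overline{\operatorname{co}}(S)$ is, by (a), within $k/2$ of a point of $\operatorname{conv}(S)$. That point belongs to $H(x)$ for all $x\in S$.

Thus $(x,H(x))_{x\in A}$ is coherent in Euclidean space, and by Lemma 2.2 the sets $H(x)$ cover $\operatorname{conv}(A)$. By (a) and (b), the Euclidean distance from $y$ to some $G(x)$, $x\in A$, is at most $3k/2+O(r^4)$. For this $x$,

$$F(x,y)\leqslant d(y,G(x))\leqslant\omega r^3/2+O(r^4).\qquad∎$$

REMARK 2.1. The lower bound uses only three points and bifunctions of the form (2.1), which are continuous and convex in $y$. These examples are even quasimonotone: $F(x,y)$ and $F(y,x)$ are never both positive, because for all $i,j$ either $x_j\in G_i(z)$ or $x_i\in G_j(z)$.

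One might hope to save the theorem of [1] by replacing $\operatorname{co}(A)$ in Definition 1.1 with a thinner set, such as an iterated cone or the set of barycentres of $A$. The next result excludes every such repair.

PROPOSITION 2.1. *Let $\omega(p)>0$ and let $r$ be small. There are bifunctions $F$ and $F^y$, $y\in B(p,r)$, on $B(p,r)$, all continuous, convex in the second variable and zero on the diagonal, such that:*

*i) DEP for $F$ has no solution on $B(p,r)$;*

*ii) for every $y$, the bifunction $F^y$ is hs and $F^y(\cdot,y)=F(\cdot,y)$.*

*Proof.* Put $\delta=\min\{1,\beta/(4L)\}$ and

$$E_i=\Big\{u\in B:\ \langle x_{i+2},u\rangle+\frac k2|u|^2\leqslant-\frac\delta4\Big\}.$$

These sets are compact and convex by Lemma 1.1 iii). For small $r$, $E_i$ contains $x_i$ and $x_{i+1}$. Adding the three defining inequalities shows that $E_1\cap E_2\cap E_3=\emptyset$.

Choose $0<\varepsilon<\beta r^3/5$ so small that the closed $\varepsilon$-neighbourhoods of the $E_i$ have no common point. Let $F$ be given by (2.1) for the family $(x_i,E_i)$, with unit weights. Then i) holds.

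Suppose first that $|\pi y|>\delta$. Then $\langle x_j,y\rangle<-\delta/2$ for some $j$. Provided $r$ is so small that $k\leqslant\delta/2$, it follows that $y$ belongs to some $E_i$. Define $F^y$ by deleting the $i$-th term of (2.1), which does not change the values at $y$. The two remaining members form a coherent family, so $F^y$ is hs by Lemma 2.1.

Suppose now that $|\pi y|\leqslant\delta$. By (2.6), some $z\in\{c_1,c_2\}$ satisfies $|\langle e_3,y-z\rangle|\geqslant\beta r^2/2-O(r^3)$. By (2.7), uniformly in such $y$,

$$d(y,G_i(z))\geqslant\beta r^3/4-O(r^4)>\varepsilon,\qquad i=1,2,3.$$

Define $F^y$ by (2.1) for the coherent family $(x_i,G_i(z))$, with the same $\varepsilon$ and the weights

$$\lambda_i=\frac{(d(y,E_i)-\varepsilon)^+}{d(y,G_i(z))-\varepsilon}.$$

Then $F^y$ is hs by Lemma 2.1, and $F^y(\cdot,y)=F(\cdot,y)$. ∎

We can now give the classification. Conditions ii) and iii) below are the theorem of Bianchi and Pini [1] and the continuous case of the theorem of John [6], respectively.

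THEOREM 2.3. *For a Hadamard manifold $M$ the following conditions are equivalent, where $K$ ranges over the nonempty closed convex subsets of $M$:*

*i) $\dim M\leqslant2$, or $M$ has constant sectional curvature;*

*ii) an admissible bifunction on $K$ is hs if and only if it is pqm;*

*iii) for a continuous vector field $V$ on $K$, the bifunction $F_V$ is hs if and only if it is pqm;*

*iv) every smooth strongly monotone vector field on $M$ is pqm;*

*v) one can assign a set $h(A)\subseteq M$ to each nonempty finite $A\subseteq M$ so that a continuous admissible bifunction on $K$ is hs if and only if (1.1) holds for all such $A\subseteq K$ and all $y\in h(A)\cap K$.*

*Proof.* We show i) ⟹ ii) ⟹ v) ⟹ i) and i) ⟹ iii) ⟹ iv) ⟹ i).

i) ⟹ ii), iii): we first check that $M$ has the cone property and that the half-spaces $\{y:\langle v,\exp_x^{-1}y\rangle\leqslant0\}$ are convex. Both facts are clear in Euclidean space. They hold in hyperbolic space because geodesics are straight in the Beltrami–Klein model.

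Let $\dim M=2$. A complete geodesic separates $M$ into two sides, and any other complete geodesic meets it at most once. So the closed half-planes are convex. If $x,a,b$ lie on one geodesic, then $x*[a,b]$ is a segment. Otherwise take, for each side of the triangle, the closed half-plane determined by that side which contains the opposite vertex. Two of these half-planes intersect in the sector at $x$. By continuity, every ray from $x$ in this sector meets $[a,b]$, and it leaves the third half-plane there. Thus $x*[a,b]$ is the intersection of the three half-planes, and is convex.

Theorem 2.1 now gives ii). For iii), put $H(x)=\{y\in M:\langle V(x),\exp_x^{-1}y\rangle\leqslant0\}$. Apply ii) to the admissible bifunction $d(y,H(x))$, which is positive exactly where $F_V$ is.

ii) ⟹ v): take $h=\operatorname{co}$.

iii) ⟹ iv): by Németh's theorem [11], for a continuous field $V$ on a nonempty compact convex set $C\subseteq M$ there is $\overline y\in C$ with $F_V(\overline y,x)\geqslant0$ for all $x\in C$. Monotonicity then gives $F_V(x,\overline y)\leqslant0$. Hence $F_V$ is hs, and iii) applies.

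iv) ⟹ i) and v) ⟹ i): if i) fails, Schur's lemma provides a point with $\omega(p)>0$. Proposition 1.1 then contradicts iv). If v) held, the bifunction $F$ of Proposition 2.1 would violate (1.1) for some $A$ and some $y\in h(A)\cap B(p,r)$. The hs bifunction $F^y$ would violate it for the same $A$ and $y$, contradicting v). ∎

Theorem 2.2 shows that the failure is small on small balls. We conclude by showing that on large balls it can have the order of the trivial bound $2r$.

COUNTEREXAMPLE: Let $M$ be the manifold of positive definite $n\times n$ matrices, $n\geqslant2$, with the affine-invariant metric. We claim that $D(p,r)\geqslant cr$ for some $c>0$ and all large $r$.

First let $Y$ be the Hadamard space formed by three Euclidean half-planes glued along their boundary line. Write its points as $(i;s,t)$, where $i$ names the half-plane, $s\geqslant0$ is the distance from the line, and $t$ is the height along it. Take

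$$a=(1;1,2),\qquad b=(2;1,-2),\qquad x=(3;1,0).$$

The midpoint of $[x,b]$ lies on the common line at height $-1$. The midpoint between it and $a$ is $y=(1;\frac12,\frac12)$, so $y\in\operatorname{co}\{x,a,b\}$. However, the points of $x*[a,b]$ in the first open half-plane satisfy $t\geqslant2s$. Hence $y$ has positive distance $\alpha$ from this cone. By Theorem 2.1, the theorem of [1] already fails in this singular two-dimensional space.

Each $p\in M$ lies in a convex copy of the manifold of positive definite $2\times2$ matrices. This is a product $\mathbf H\times\mathbf R$, where $\mathbf H$ is a plane of constant negative curvature. Write $p=(o,0)$ and take unit speed rays $\gamma_1,\gamma_2,\gamma_3$ from $o$ at mutual angles $2\pi/3$. By the hyperbolic law of cosines, the map $\iota(i;s,t)=(\gamma_i(s),t)$ changes distances by a bounded amount.

Dilate the configuration in $Y$ by $r/3$, so that its image lies in $B(p,r)$. Suppose $w$ is the point with parameter $\theta\in[0,1]$ on a segment $[u,v]\subseteq Y$ of length $O(r)$, and $w'$ is the corresponding point of $[\iota u,\iota v]$. The CAT(0) inequality gives, as $r\to\infty$,

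$$d(\iota w,w')^2\leqslant(1-\theta)\,d(\iota w,\iota u)^2+\theta\,d(\iota w,\iota v)^2-\theta(1-\theta)\,d(\iota u,\iota v)^2=O(r),$$

because the same expression vanishes for the distances in $Y$.

The point $y$ and all points of the cone arise from $x,a,b$ by two such divisions of segments. By convexity of the metric, their images are within $O(\sqrt r)$ of their counterparts in $M$. So the hull of the three image points contains a point at distance at least $\alpha r/3-O(\sqrt r)$ from their cone. Fix $j$ with $2^{1-j}\leqslant\alpha/6$. Then (2.5) yields

$$D(p,r)\geqslant\frac{\alpha r}{6j}-O(\sqrt r),$$

which proves the claim.
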